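# Two-Rate Limits of Adaptive Robust Quadratic Programs using Control Lyapunov and Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive robust quadratic program (QP) control estimates a Lipschitz uncertainty with period $T$ and may hold the input for a much longer time $\tau$. This paper determines how far a small $T$ can make up for a large $\tau$, for deterministic controllers with noise-free measurements. First, consider the plant $\dot x=\lambda x+u+d(t,x)$, where $\lambda\ge0$ and $d$ is $l_d$-Lipschitz in $x$. For small $T$, no controller can keep the state bounded for every such $d$ once $(\lambda+l_d)\tau\ge\ln(1/(l_dT))+7$. If the state is scalar or $d$ is time-invariant, a linear controller succeeds whenever $(\lambda+l_d)\tau\le\ln(1/(l_dT))-0.7$. Second, consider control-affine systems with box input constraints, a Lipschitz QP solution and a known initial value of the uncertainty. For short holds, we give a safe controller that follows the ideal QP trajectory within $O(T+\tau^2)$ on bounded time intervals. For linear nominal dynamics, no controller improves this order if an ideal trajectory runs along a kink of the QP solution. If the dynamics and the QP solution are smooth, $T=\tau$ already gives $O(\tau^2)$.

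## I. INTRODUCTION

Control Lyapunov functions (CLFs) and control barrier functions (CBFs) turn stability and safety requirements into inequalities that are affine in the input. Both can therefore be imposed through one quadratic program (QP) [2]. When the model is uncertain, these inequalities contain a term that the controller does not know.

Zhao, Mao, Tao, Hovakimyan and Wang [1] estimate this term with a piecewise-constant adaptive law of period $T$ and tighten the QP by an error bound of order $T$. They conclude that only the hardware limits how small the conservatism can be made, and they suggest running the estimator much faster than the QP. Their analysis does not account for the input being held between QP solutions.

Later work combines CBFs with disturbance observers [3] and with held inputs [4], [5]. For known dynamics, [4] obtains a safety margin quadratic in the hold time, and [6] matches the trajectories of a smooth feedback to high order. For an integrator with a rate-bounded disturbance that depends only on time, the optimal regulation error is known exactly and is quadratic in the sampling period [7]; see [8] for the double integrator.

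The closest impossibility results come from the study of feedback capability [9]. Xue and Guo [10] consider scalar systems whose unknown drift grows at most linearly, with slope $L$. They show that sampled-data stabilization is possible if $L\tau<\ln4$ and impossible if $L\tau$ exceeds about $7.53$. The second constant was lowered in [11]. These lower bounds all measure and actuate at the same rate, so they leave open whether a faster estimator removes the limit.

We prove two laws relating the estimation period $T$ to the hold time $\tau$. To our knowledge, both are new.

- **For safety, $T$ must shrink exponentially in $\tau$.** For a fully actuated plant with known pole $\lambda\ge0$ and small $T$, every controller fails once $l_dTe^{(\lambda+l_d)\tau}\ge1000$, even with unlimited input and memory. The constant cannot be taken below $1/2$ for scalar states or time-invariant uncertainties (Theorem 1).
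- **For performance, the right choice is $T$ of order $\tau^2$.** Holding the QP solution can cost an error of order $\tau$ even with a perfect estimate. If the QP solution is Lipschitz and the initial value of the uncertainty is known, a modified controller is safe and has error $O(T+\tau^2)$ on bounded time intervals (Theorem 2). For linear nominal dynamics, this order is optimal along kinks of the QP solution, which arise where the active constraints change (Theorem 3).

*Notations:* $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\Pi_U$ is the projection onto a convex set $U$. We write $s_\pm=\max\{\pm s,0\}$, $h_x=\partial h/\partial x$ and $L_gh=h_xg$. The length of an interval $I$ is $|I|$. Relations involving derivatives of Lipschitz functions hold almost everywhere.

## II. PRELIMINARIES

We use the model of [1],
$$\dot x=f(x)+g(x)u+d(t,x),\qquad x(0)=x_0,\tag{1}$$
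with $x\in X\subset\mathbb R^n$, $0\in X$ and $u\in U\subset\mathbb R^m$. The functions $f$ and $g$ are known.

**Assumption 1.** For known constants $l_d>0$, $l_t\ge0$ and $b_d>0$, all $x,y\in X$ and all $t,s\ge0$,
$$\|d(t,x)-d(s,y)\|\le l_d\|x-y\|+l_t|t-s|,\qquad\|d(t,0)\|\le b_d.$$

We call such a $d$ *admissible*. This is the assumption of [1], except that we also allow $l_t=0$.

### A. Two-Rate Controllers

Let the hold time $\tau$, denoted $T_{qp}$ in [1], be a positive integer multiple of $T$, and put $t_j=j\tau$. Fix $a\ge0$ and define
$$\Delta_i=\int_{(i-1)T}^{iT}e^{-a(iT-s)}d(s,x(s))\,ds,\qquad i\ge1.\tag{2}$$

**Definition 1.** A *two-rate controller* applies a constant input $u_j\in U$ on $[t_j,t_{j+1})$. The input $u_j$ is an arbitrary deterministic function of the *observations* $x(iT)$ and $\Delta_i$ with $iT\le t_j$.

*Remark 1.* The adaptive law of [1] with predictor gain $a>0$ returns $\hat d(iT)=a\Delta_i/(e^{aT}-1)$, as the appendix there shows. Definition 1 therefore covers that scheme, including its continuous-time predictor. It also covers any deterministic method that learns a model from all past samples. The controllers we construct do not use $\Delta_i$.

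### B. Standard QP Formulation

Let $V$ be a CLF with rate function $\alpha$, and let $h$ be a CBF with safe set $\mathcal C=\{x\in X:h(x)\ge0\}$. Fix $H(x)\succ0$ and constants $p,\beta>0$. For an uncertainty value $w$ and a margin $\mu\ge0$, let $k(x,w,\mu)$ be the optimal input of
$$\begin{aligned}\min_{u\in U,\ \delta\in\mathbb R}\quad&\tfrac12u^\top H(x)u+p\delta^2\\ \text{s.t.}\quad&V_x(x)\big(f(x)+g(x)u+w\big)+\alpha(V(x))\le\delta,\\ &h_x(x)\big(f(x)+g(x)u+w\big)+\beta h(x)\ge\mu.\end{aligned}\tag{QP}$$
The *ideal trajectory* $x^\star$ solves (1) with the continuously updated input $u=k(x,d(t,x),0)$. It is the benchmark used in the simulations of [1].

The next assumption is used only in Theorems 2 and 3.

**Assumption 2.** The set $X$ is compact and convex, $U$ is a compact box, and $f$, $g$ and $h_x$ are Lipschitz on $X$. For some $\mu_0>0$, (QP) is feasible and $k$ is Lipschitz on $X\times W\times[0,\mu_0]$, where
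$$W=\{w:\|w\|\le b_d+l_d\max_{x\in X}\|x\|\}.$$

Every admissible uncertainty takes its values in $W$.

## III. LIMITS OF TWO-RATE CONTROL

We first find how long the input can be held before every safety guarantee is lost. We then turn to short holds and determine how closely the ideal trajectory can be followed.

### A. The Longest Safe Hold

Consider the following instance of (1), with known $\lambda\ge0$:
$$\dot x=\lambda x+u+d(t,x),\qquad x(0)=0,\qquad X=U=\mathbb R^n.\tag{3}$$
With the convention $1/0=\infty$, define
$$\Lambda=\lambda+l_d,\qquad S=\min\{T,\ 1/(2\Lambda),\ 1/a\}.$$

**Theorem 1.** *Consider (3) under Assumption 1.*

1. *Suppose that $n=1$ or $l_t=0$, and that $l_dTe^{\Lambda\tau}<1/2$. Then a linear two-rate controller achieves $\sup_t\|x(t)\|\le C(b_d+l_t)$ for all admissible $d$, where $C$ depends only on $\lambda,l_d,T,\tau$.*
2. *Suppose that $l_dSe^{\Lambda\tau}\ge1000$, with $n$, $l_t$ and $b_d>0$ arbitrary. Then for every two-rate controller there is a time-invariant admissible $d$ for which $x$ is unbounded.*

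*Proof.* Part 2 is proved in the Appendix. For part 1, put $q=l_dTe^{\Lambda\tau}$. Let $w_0=0$, and for $j\ge1$ define $w_j$ by
$$x(t_j)=e^{\lambda T}x(t_j-T)+\Big(\int_0^Te^{\lambda s}ds\Big)(u_{j-1}+w_j).$$
Thus $w_j$ is a weighted average of $d(t,x(t))$ over the last sampling interval. For a gain $K\ge0$ chosen below, apply
$$u_j=-(\lambda+K)x(t_j)-w_j.$$

Write $y_j=Kx(t_j)$ and $\xi_j=d(t_j,x(t_j))-w_j$, so that $y_0=0$ and $\|\xi_0\|\le b_d$. On the $j$th hold, the velocity $v=\dot x$ starts at $\xi_j-y_j$, and Assumption 1 gives
$$\|\dot v\|\le\Lambda\|v\|+l_t,\qquad\|\xi_{j+1}\|\le T\big(l_d\sup\|v\|+l_t\big),\tag{4}$$
where the supremum is over that hold.

If $l_t=0$, take $K=0$. Then $\|v(t_j+s)\|\le e^{\Lambda s}\|\xi_j\|$ and $\|\xi_{j+1}\|\le q\|\xi_j\|$. The whole trajectory therefore has length at most $b_de^{\Lambda\tau}/(\Lambda(1-q))$.

If $n=1$, take $K=\Lambda/(e^{\Lambda\tau}-1)$. By (4), we can write $\dot v=\vartheta_1v+\vartheta_2$ with measurable functions $|\vartheta_1|\le\Lambda$ and $|\vartheta_2|\le l_t$. Hence
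$$v(t_j+s)=\Phi(s)(\xi_j-y_j)+O(l_t),\qquad\Phi(s)=\exp\int_{t_j}^{t_j+s}\vartheta_1,$$
where the implied constants depend only on $\lambda,l_d,T,\tau$.

Put $c_j=K\int_0^\tau\Phi$. Since $\Phi(s)\le e^{\Lambda s}$, we have $c_j\le1$. Since $\Phi(s')\ge\Phi(s)e^{-\Lambda|s'-s|}$, we also have $c_j\ge e^{-\Lambda\tau}\max\Phi\ge e^{-\Lambda\tau}$. It follows that
$$y_{j+1}=(1-c_j)y_j+c_j\xi_j+O(l_t),\qquad|\xi_{j+1}|\le qc_j|\xi_j-y_j|+O(l_t).$$
For $N_j=|y_j|+2|\xi_j|$, this gives
$$N_{j+1}\le\max\big\{1-(1-2q)e^{-\Lambda\tau},\ \tfrac12+q\big\}N_j+O(l_t).$$
The factor is less than one, so $N_j=O(b_d+l_t)$ uniformly in $j$. The formula for $v$ then bounds $x$ between updates. ∎

*Remark 2.* For $T\le\min\{1/(2\Lambda),1/a\}$, and for $n=1$ or $l_t=0$, the state can be kept bounded or not according to
$$\Lambda\tau\le\ln\frac1{l_dT}-0.7\quad\text{(possible)},\qquad\Lambda\tau\ge\ln\frac1{l_dT}+7\quad\text{(impossible)}.$$
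In the first range, any neighborhood of the origin can be kept safe if $b_d$ and $l_t$ are small enough. In the second, no compact set can be kept safe, however small $b_d$ is. Restricting $U$ only weakens the controller, so the impossibility also applies to the compact sets $X$ and $U$ of [1].

*Remark 3.* The restriction in part 1 cannot simply be dropped, because of classical pathological sampling [14]. Let $\lambda=0$, $n=2$, $l_t>0$ and $\Omega=2\pi/\tau\le l_d$. In complex notation, $d=\mathrm i\Omega x+\epsilon e^{\mathrm i\Omega t}$ is admissible for small $\epsilon>0$. It gives $x(t_{j+1})=x(t_j)+\epsilon\tau$ for every held input.

### B. Recovery of the Ideal QP Trajectory

From here until the Appendix, controllers are *warm-started*, meaning that they are also given $d(0,x_0)$. Otherwise the first hold alone can cause an error of order $\tau$.

After each sampling interval, our controller estimates the input that the ideal QP would have applied during it. The accumulated difference from the applied input is then made up during the next hold. Accumulating an input error in this way is familiar from sigma-delta modulation and sum-up rounding [12].

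With $x_i=x(iT)$ and $\bar x_i=(x_i+x_{i+1})/2$, define
$$\bar w_i=\Pi_W\Big(\frac{x_{i+1}-x_i}T-f(\bar x_i)-g(\bar x_i)u(iT)\Big),$$
$$\kappa(t)=k(\bar x_i,\bar w_i,\mu)\quad\text{for }t\in[iT,(i+1)T).$$
Let $\kappa_0=k(x_0,d(0,x_0),\mu)$, and let $\kappa_j=\kappa(t_j-T)$ for $j\ge1$. The control law is
$$u_j=\Pi_U\Big(\kappa_j+\frac{r(t_j)}\tau\Big),\qquad r(t)=\int_0^t\big(\kappa(s)-u(s)\big)\,ds.\tag{5}$$
Both $\kappa_j$ and $r(t_j)$ are available at time $t_j$. The next lemma shows that saturation cannot wind up $r$.

**Lemma 1.** *Suppose that $U$ is a box, $\kappa(t)\in U$, and $\|\kappa(t)-\kappa_j\|_\infty\le M\tau$ on each hold $[t_j,t_{j+1})$. Then (5) gives $\|r(t)\|_\infty\le M\tau^2$.*

*Proof.* Consider one component, and assume by induction that $|r(t_j)|\le M\tau^2$. Without the projection in (5), the value of $r$ at time $t_j+s$ would be
$$r^\circ(s)=(1-s/\tau)\,r(t_j)+\int_{t_j}^{t_j+s}(\kappa-\kappa_j),$$
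and $|r^\circ(s)|\le M\tau^2$ for $0\le s\le\tau$. If the input is clipped at its upper limit, then $u_j$ is at least $\kappa(t)$ and at most the unclipped value. Hence $r^\circ(s)\le r(t_j+s)\le r(t_j)$. At the lower limit, both inequalities are reversed. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $\varepsilon=T+\tau^2$. If $f$, $g$ and $k$ have Lipschitz first derivatives, put $\varepsilon=\tau^2$ instead. There are constants $C_1,C_2,C_3$, independent of $T$, $\tau$ and $d$, with the following property. If $h(x_0)\ge C_1\tau^2$ and $\mu=C_2\varepsilon\le\mu_0$, then the warm-started controller (5) satisfies*
$$h(x(t))\ge0,\qquad\|x(t)-x^\star(t)\|\le C_3e^{C_3t}\varepsilon.\tag{6}$$
*These bounds hold on every interval $[0,iT]$ on which $x$, and for the second bound also $x^\star$, stays in $X$.*

*Proof.* All implied constants are independent of $T$, $\tau$, $d$ and $\mu\in[0,\mu_0]$. We abbreviate $d(t,x(t))$ to $d$.

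*Step 1: the input error.* The signals $x$ and $d$ are Lipschitz in time, and $\dot x$ is Lipschitz on each hold. On the $i$th sampling interval we therefore have $x-\bar x_i=O(T)$ and $d-\bar w_i=O(T)$. Hence
$$R(t):=\kappa(t)-k(x,d,\mu)=O(T).$$
Since $k(x,d,\mu)$ is Lipschitz in time and $T\le\tau$, Lemma 1 applies and gives $r=O(\tau^2)$.

Let $\bar R$ be the step function equal to the mean of $R$ on each sampling interval. In general, $\bar R=O(T)$.

In the smooth case, the trapezoidal rule shows that $x-\bar x_i$ has mean $O(T^2)$. Expanding $f$ and $g$ at $\bar x_i$ shows that $d-\bar w_i$ also has mean $O(T^2)$. The projection $\Pi_W$ does not increase this error, because the mean of $d$ lies in $W$. Expanding $k$ at $(\bar x_i,\bar w_i,\mu)$ now gives $\bar R=O(T^2)$.

Put $E(t)=r(t)-\int_0^t(R-\bar R)$. The last integral vanishes at sampling instants, so it is $O(T^2)$. In both cases,
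$$u=k(x,d,\mu)+\bar R-\dot E,\qquad\bar R=O(\varepsilon),\qquad E=O(\tau^2),\qquad E(0)=0.\tag{7}$$

*Step 2: safety.* Choose $C_1$ so that $|L_gh(x)E|\le C_1\tau^2$, and set
$$\tilde h=h(x)+L_gh(x)E-C_1\tau^2.$$
Then $\tilde h\le h(x)\le\tilde h+2C_1\tau^2$ and $\tilde h(0)\ge0$. The terms containing $\dot E$ cancel on differentiation:
$$\dot{\tilde h}=h_x\big(f+gk(x,d,\mu)+d\big)+L_gh\,\bar R+\Big(\frac d{dt}L_gh\Big)E.$$
The barrier constraint in (QP) and the bounds in (7) give $\dot{\tilde h}\ge-\beta\tilde h+\mu-C_2\varepsilon$ for a suitable $C_2$. With $\mu=C_2\varepsilon$, it follows that $h(x)\ge\tilde h\ge0$.

*Step 3: tracking.* Let $F(x,w)=f(x)+g(x)k(x,w,0)+w$. Substitute (7) into (1) and integrate $g(x)\dot E$ by parts:
$$x(t)=x_0+\int_0^tF\big(x(s),d(s,x(s))\big)\,ds+O\big((1+t)\varepsilon\big).$$
The ideal trajectory satisfies the same equation without the remainder. Grönwall's inequality gives (6). ∎

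*Remark 4.* If $\mathcal C$ lies in the interior of $X$ and $T$ is small, one sampling interval cannot take the state from $\mathcal C$ out of $X$. By induction, safety then holds for all time, including between samples.

*Remark 5.* The law (5) evaluates $k$ once per sample, although it changes the input only once per hold. For a single input, each evaluation is a closed-form expression clipped to an interval. For several inputs, it may require more computation than the scheme of [1]. The next bound holds whatever computation is allowed.

### C. A Matching Lower Bound

**Definition 2.** The ideal closed loop *runs along a kink* if there are an uncertainty $d_0(t)$, unit vectors $z,\nu\in\mathbb R^n$, and constants $c,t_f,\rho_0>0$ such that:

- $d_0$ has Lipschitz constant less than $l_t$, and $\sup_t\|d_0(t)\|<b_d$;
- its ideal trajectory $y^0$ stays in the interior of $X$ on $[0,t_f]$;
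- for all $t\in[0,t_f]$ and $|\rho|\le\rho_0$,
$$\nu^\top g(y^0)\big[k(y^0,d_0+\rho z,0)+k(y^0,d_0-\rho z,0)-2k(y^0,d_0,0)\big]\ge c|\rho|.\tag{8}$$

Condition (8) describes a constraint on the verge of becoming active, so that the QP responds differently to the two signs of $\rho$. Section IV-B gives an example.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $f(x)=Ax+b$ and constant $g$. Suppose that the ideal closed loop runs along a kink. Then there are $c_0,\tau_0>0$ such that, whenever $T\le\tau\le\tau_0$, every warm-started two-rate controller satisfies*
$$\sup_{d\ \mathrm{admissible}}\ \max_{0\le t\le t_f}\|x(t)-x^\star(t)\|\ge c_0(T+\tau^2).$$

*Proof.* Let $\ell>0$ be $l_t$ minus the Lipschitz constant of $d_0$. Let $\rho(t)$ be an $\ell$-Lipschitz scalar function with $\rho(0)=0$ and $|\rho|\le\ell\tau$. For small $\tau$, the uncertainties $d_0\pm\rho z$ are admissible and $|\rho|\le\rho_0$. Denote their ideal trajectories by $y^\pm$, and put $J(t)=\int_0^t|\rho|$.

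Let $L$ be a Lipschitz constant, in each argument, of the map $F$ from the preceding proof. Grönwall's inequality gives $\|y^\pm(t)-y^0(t)\|\le Le^{Lt}J(t)$. In particular, $y^\pm$ stay in $X$ on $[0,t_f]$ for small $\tau$. For $Y=y^++y^--2y^0$, condition (8) yields
$$\nu^\top\dot Y\ge c|\rho|-2L^2e^{Lt}J(t).$$
Fix $t_*\in(0,t_f]$ with $2L^2t_*e^{Lt_*}\le c/2$, and require $\tau\le t_*$. Then $\nu^\top Y(t)\ge cJ(t)/2$ on $[0,t_*]$.

Suppose that the controller applies the same input on $[0,t)$ under all three uncertainties, where $t\le t_*$. By linearity, the actual states satisfy $x^+(t)+x^-(t)-2x^0(t)=0$. For at least one of the three uncertainties, therefore,
$$\|x(t)-x^\star(t)\|\ge cJ(t)/8.\tag{9}$$

First take $\rho(t)=\ell\min\{t,\tau\}$. The first input is the same in all three cases, so (9) at $t=\tau$ gives the bound $c\ell\tau^2/16$.

Next we choose a $\rho$ that the observations cannot detect, a standard device in information-based complexity [13]. Split $[0,T]$ into $n+2$ equal parts, and place on each a tent function with slopes $\pm\ell$ that vanishes at the ends of the part. Some nonzero linear combination $\rho$ of these tents satisfies the $n+1$ linear equations
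$$\int_0^Te^{A(T-s)}z\,\rho(s)\,ds=0,\qquad\int_0^Te^{as}\rho(s)\,ds=0.$$
Scale it so that its largest coefficient has modulus one, and extend it with period $T$. By induction over the sampling intervals, the three uncertainties produce identical observations and inputs. Moreover,
$$J(t_*)\ge\Big\lfloor\frac{t_*}T\Big\rfloor\frac{\ell T^2}{4(n+2)^2}\ge\frac{\ell t_*T}{8(n+2)^2}.$$
Thus (9) gives a bound proportional to $T$. The larger of the two bounds is at least $c_0(T+\tau^2)$. ∎

*Remark 6.* Under the hypotheses of Theorem 3 and $h(x_0)>0$, the best worst-case error of a safe controller is $\Theta(T+\tau^2)$. The term $T$ arises because the ideal QP rectifies a ripple that the samples do not reveal. Faster estimation improves the order until $T$ is comparable to $\tau^2$, and no further. In the smooth case of Theorem 2, second order needs no faster estimator.

## IV. EXAMPLES

The examples below are computed analytically.

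### A. Hold Time versus Estimation Period

Take (3) with $n=1$, $\lambda=0$, $l_d=50\ \mathrm{s}^{-1}$ and $a=1\ \mathrm{s}^{-1}$. Table I lists the bounds from Theorem 1. A tenfold faster estimator moves each of them by only 46 ms.

**Table I.** Hold time versus $T$.

| $T$ | 1 ms | 0.1 ms | 0.01 ms | 0.001 ms |
|---|---|---|---|---|
| State can be kept bounded for $\tau\le$ | 46 ms | 92 ms | 138 ms | 184 ms |
| Every controller fails for $\tau\ge$ | 199 ms | 245 ms | 291 ms | 337 ms |

### B. A QP with a Kink

Take $\dot x=u+d$ with $x_0=1$, $X=[-2,2]$, $U=[-7,7]$, $l_d=1$ and $l_t=b_d=2$. Let $V=x^2/2$, $\alpha(V)=V$, $h=x$ and $\beta=H=1$. Eliminating $\delta$ from (QP) shows that $k(x,w,\mu)$ is the projection of
$$-\frac{2px\,(xw+x^2/2)_+}{1+2px^2}$$
onto the interval $[\max\{-7,\mu-w-x\},\,7]$. Since $W=[-4,4]$, Assumption 2 holds with $\mu_0=1$.

For $x>0$ and $w\le-x/2$, we have $k(x,w,0)=(-w-x)_+$. The uncertainty $d_0(t)=-e^{-t}$ has ideal trajectory $y^0(t)=e^{-t}$. Condition (8) holds with $z=\nu=c=t_f=1$ and $\rho_0=1/(2e)$. The optimal worst-case error for this QP is therefore $\Theta(T+\tau^2)$.

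For comparison, hold the QP solution computed from the exact uncertainty:
$$u_j=k\big(x(t_j),d(t_j),0\big).$$
This is the scheme of [1] with a perfect estimate and no tightening. For $d(t)=-e^{-t}-\min\{t,1\}$, the ideal trajectory on $[0,1]$ is again $e^{-t}$. If $1/\tau\ge2$ is an integer, the errors $\eta_j=x(t_j)-e^{-t_j}$ on this interval obey
$$\eta_{j+1}=(1-\tau)\eta_j-\tau^2/2,\qquad\eta_0=0.$$
Hence $|x(1)-x^\star(1)|=\frac\tau2\big(1-(1-\tau)^{1/\tau}\big)>0.3\,\tau$. The held QP remains first order even with perfect estimation, whereas (5) with $T=\tau^2$ is second order.

## V. CONCLUSIONS

Fast estimation compensates for a slowly updated input only to a limited extent. For the plant (3), the hold time compatible with safety grows at most logarithmically with the estimation rate. This bound is tight up to an additive constant for scalar states or time-invariant uncertainties. For warm-started controllers, linear nominal dynamics and a Lipschitz QP solution, the best worst-case recovery error along a kink is $\Theta(T+\tau^2)$.

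We have not optimized the constants $1/2$ and $1000$, and the exact threshold between them remains open. Randomized controllers and measurement noise are not treated.

## APPENDIX

We prove part 2 of Theorem 1. Defining the unknown function only on the interval explored so far is an idea of Xie and Guo [9]; see also [10]. The additional difficulty here is that the controller samples each excursion many times and may send the state back through known territory. We therefore hide the ambiguity in the last sampling interval of each hold, and keep the explored drift expansive enough that turning back does not help.

Rescale time by $\Lambda$, and divide $u$, $d$, $\lambda$ and $a$ by $\Lambda$. Then $\lambda+l_d=1$, $S\le1/2$ and $aS\le1$. With $\sigma=l_dS\le1/2$, the hypothesis gives
$$\sigma e^{\tau-S}\ge1000e^{-1/2}>606.\tag{10}$$

The following lemma supplies two speed profiles that produce the same observations but end at different speeds.

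**Lemma 2.** *Let $\bar v>0$ and $\omega'=2\sigma\bar v/21$. There are $C^1$ functions $v_1,v_2:[0,S]\to[\bar v,\infty)$ such that, for $i=1,2$,*
$$v_i(0)=\bar v,\qquad\lambda v_i\le\dot v_i\le v_i,\qquad\int_0^S(v_i-\dot v_i)\le\tfrac74\omega'.$$
*Moreover, $\zeta(s)=\int_0^s(v_1-v_2)$ satisfies*
$$\zeta(S)=0,\qquad\dot\zeta(S)=\omega',\qquad\int_0^Se^{as}\zeta\,ds=\int_0^Se^{as}\dot\zeta\,ds=0.\tag{11}$$

*Proof.* Let $P(y)=y^3(1-y)^2$, and define
$$\psi(s)=\frac{l_d\bar vS^3}{21}P(s/S),\qquad\zeta=\dot\psi+a\psi.$$
Both $\psi$ and $\dot\psi$ vanish at $0$ and $S$, while $\ddot\psi(0)=0$ and $\ddot\psi(S)=\omega'$. Also, $e^{as}\zeta$ and $e^{as}\dot\zeta$ are the derivatives of $e^{as}\psi$ and $e^{as}\dot\psi$. Thus (11) holds, and $\zeta(0)=\dot\zeta(0)=0$. Put
$$\varphi=\ddot\zeta-\dot\zeta=\frac{l_d\bar v}{21}\big[P'''+(aS-S)P''-aS^2P'\big](s/S).$$

On $[0,1]$ we have $|P'''|\le18$, $|P''|\le2$ and $|P'|\le1$. Since $|aS-S|\le1$ and $aS^2\le1/2$, it follows that $|\varphi|\le l_d\bar v$.

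The interior zeros of $P'''$, $P''$ and $P'$ are $(4\pm\sqrt6)/10$, $(6\pm\sqrt6)/10$ and $3/5$, respectively. Evaluating their primitives at these points gives
$$\int_0^1|P'''|<4.4,\qquad\int_0^1|P''|<0.5,\qquad\int_0^1|P'|<0.1.$$
Hence $\int_0^S|\varphi|\le5\sigma\bar v/21=\frac52\omega'$. Since $\int_0^S\varphi=\omega'$, both $\int\varphi_+$ and $\int\varphi_-$ are at most $\frac74\omega'$.

Define $v_1$ and $v_2$ by
$$\dot v_1=v_1-\varphi_-,\qquad\dot v_2=v_2-\varphi_+,\qquad v_1(0)=v_2(0)=\bar v.$$
Their difference solves $\dot\chi=\chi+\varphi$ with $\chi(0)=0$, so it equals $\dot\zeta$. Finally, $0\le\varphi_\pm\le l_d\bar v\le\bar v$ gives $v_i\ge\bar v$, and then $(1-l_d)v_i\le\dot v_i\le v_i$. ∎

*Proof of Theorem 1, part 2.* It suffices to treat $n=1$. In higher dimensions, let $d$ act on the first coordinate and depend only on it. The other coordinates are then determined by the inputs and reveal nothing further.

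Fix a controller. We construct the total drift $G(x)=\lambda x+d(x)$. Call a Lipschitz function $G$ on an interval containing $0$ a *candidate* if $|G(0)|\le b_d$ and $\lambda\le G'\le1$. Its *defect* is $\int(1-G')\,dx$. Extending a candidate with slope one preserves its defect, and a candidate on $\mathbb R$ defines an admissible time-invariant $d$.

**Induction hypothesis.** At time $t_j$ there are a compact interval $I_j\ni0$, two candidates $G^\pm$ on $I_j$, and a number $\omega_j>0$ such that:

- (a) both closed-loop trajectories stay in $I_j$ and produce the same observations up to and including $t_j$;
- (b) their common state $x(t_j)$ is an endpoint of $I_j$, at which $G^+-G^-=\omega_j$;
- (c) both defects are at most $\frac52\omega_j$, and $|I_j|\le30\omega_j/\sigma$.

For $j=0$, take $I_0=\{0\}$ and $G^\pm(0)=\pm b_d$. For the inductive step, write $\omega=\omega_j$ and suppose that $x(t_j)$ is the right endpoint. The other case is its mirror image. By (a), the controller selects the same input $u$ for both candidates.

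**Step 1: choose a candidate that escapes.** If $u+G^+(x(t_j))\ge\omega/16$, keep $G^+$; the state moves right. Otherwise $u+G^-(x(t_j))<-15\omega/16$, and we keep $G^-$; the state moves left. Extend the kept candidate to $\mathbb R$ with slope one, and call it $G$.

Under $G$, the state moves monotonically during the hold. Its speed $v(s)=|\dot x(t_j+s)|$ satisfies $\dot v=G'(x)v$, so it is nondecreasing. In the first case, $v(s)=v(0)e^s$. In the second,
$$\ln\frac{v(s)}{v(0)}=s-\int(1-G')\frac{|dx|}v\ \ge\ s-\frac{5\omega/2}{15\omega/16}=s-\frac83,$$
where the integral is along the path. Since $e^{8/3}<15$, both cases give
$$v(s)\ge v(0)e^s/15,\qquad v(s)\ge\omega e^s/16.$$

Let $\bar v=v(\tau-S)$. By (10) and $\sigma\le1/2$,
$$\bar v\ge\frac{606\,\omega}{16\,\sigma},\qquad v(0)\le\frac{15\sigma}{606}\bar v\le\frac{\bar v}{80}.\tag{12}$$
The distance $D$ traveled during $[t_j,t_{j+1}-S]$ equals $\bar v-v(0)$ plus the defect crossed. Therefore
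$$37\omega/\sigma<D\le\bar v+\tfrac52\omega.\tag{13}$$
In particular, $D>|I_j|$. The point $x_*=x(t_{j+1}-S)$ thus lies outside $I_j$, and the state is moving away from $I_j$.

**Step 2: create a new ambiguity.** Let $\iota=\pm1$ be the direction of motion, and take $v_1,v_2$ from Lemma 2. Define $G_1$ and $G_2$ to equal $G$ on the smallest interval containing $I_j$ and $x_*$. Continue them beyond $x_*$ by
$$G_i\Big(x_*+\iota\int_0^sv_i\Big)=\iota v_i(s)-u,\qquad0\le s\le S.$$
They are continuous at $x_*$ and have slope $\dot v_i/v_i\in[\lambda,1]$ beyond it. Since $\zeta(S)=0$, both continuations end at the same point. They are therefore candidates on a common interval $I_{j+1}\supset I_j$.

By uniqueness of solutions, both candidates reproduce the trajectory of $G$ until time $t_{j+1}-S$. The state then moves with speed $v_i$ and reaches the new endpoint at time $t_{j+1}$.

Because $S\le T$, only the observations at $t_{j+1}$ could differ. The state samples agree, since $\zeta(S)=0$. Along the two trajectories, the values of $d=\dot x-\lambda x-u$ differ by $\iota(\dot\zeta-\lambda\zeta)$. By (11), the integrals (2) agree as well.

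This proves (a). After relabeling $G_1,G_2$ as $G^\pm$, condition (b) holds with $\omega_{j+1}=\omega'=2\sigma\bar v/21$. By (12),
$$\omega'\ge\frac{606}{168}\,\omega>3.6\,\omega.\tag{14}$$

**Step 3: verify (c).** By Lemma 2 and (14), each new defect is at most
$$\tfrac52\omega+\tfrac74\omega'\le\Big(\frac{2.5}{3.6}+1.75\Big)\omega'<\tfrac52\omega'.$$
The last part of the path has length at most $\bar v(e^S-1)$. Using (13), (14), $\sigma\le1/2$ and $e^S<1.65$, we obtain
$$|I_{j+1}|\le\frac{30\omega}\sigma+\frac52\omega+\bar ve^S\le\Big(\frac{31.25}{3.6}+10.5\times1.65\Big)\frac{\omega'}\sigma<\frac{30\omega'}\sigma.$$
This completes the induction.

**Step 4: pass to a single uncertainty.** Each kept candidate extends the one kept at the previous stage. Together they define a candidate on $\bigcup_jI_j$, which we extend to $\mathbb R$ by continuity and with slope one. On each interval $[0,t_j]$, its closed-loop trajectory is that of the candidate kept at stage $j$. By (13) and (14),
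$$|x(t_{j+1})-x(t_j)|\ge\frac{37\,\omega_0}\sigma\,(3.6)^j.$$
Hence $x$ is unbounded. ∎
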